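\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{{\normalsize Statistics}\\[1ex]
A short proof of consistency\\ for the least extended variance estimator\\[1ex]
{\large\itshape Une preuve courte de la consistance\\
de l'estimateur de minimum de variance étendue}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended variance is a version of the $K$-means criterion that takes
account of the neighborhood structure of a Kohonen map. Rynkiewicz proved
that the near-minimizers of its empirical version are strongly consistent
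when the observations are i.i.d.\ with a bounded density on the unit cube
and the centroids range over the cube at mutual distances at least
$\delta>0$. We give a short, self-contained proof. Replacing the
nearest-centroid rule by a penalty encloses the discontinuous loss between
two explicit continuous functions, after which only the convergence of the
empirical moments is needed. In place of a bounded density, it suffices that
hyperplanes have probability zero.

\medskip
\noindent\textbf{Résumé.}
Rynkiewicz a établi la consistance forte des quasi-minimiseurs de la variance
étendue empirique, pour des observations i.i.d.\ à densité bornée sur le cube
unité et des centroïdes du cube deux à deux distants d'au moins $\delta>0$.
Nous en donnons une preuve courte et autonome. Une pénalisation de la règle
du plus proche centroïde encadre la perte par deux fonctions continues
explicites, et la convergence des moments empiriques permet de conclure.
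Au lieu d'une densité bornée, il suffit que la loi ne charge aucun hyperplan.
\end{abstract}

\section{Introduction}

The extended variance, or distortion, of a Kohonen map \cite{Kohonen} charges
each observation for its distance to the nearest centroid and to the
neighbors of that centroid on the map. Rynkiewicz \cite{R05,R06} showed that
minimizing it approximately on a sample is a strongly consistent procedure.
This note gives a simpler proof of his theorem.

Throughout, $\omega_1,\omega_2,\dots$ are i.i.d.\ observations in
$K:=[0,1]^d$, with law $P$ and empirical measures
$P_n:=\frac1n\sum_{t=1}^n\delta_{\omega_t}$. We assume that
\begin{equation}\tag{H}
P(H\cap K)=0\quad\text{for every affine hyperplane }H\subset\mathbb R^d.
\end{equation}
This holds if $P$ has a density, and in particular under the bounded density
assumption of \cite{R05}.

\begin{definition}
The units of the map form a nonempty finite set $I\subset\mathbb Z^e$.
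A \emph{neighborhood function} is a map
$\Lambda:\{i-j: i,j\in I\}\to[0,1]$. (The usual conditions $e\le d$,
$\Lambda(0)=1$ and $\Lambda(-i)=\Lambda(i)$ will not be needed.)
\end{definition}

\begin{definition}
Fix $\delta>0$. With $\|\cdot\|$ the Euclidean norm, the parameter space is
the compact set
\[
D=D_I^\delta:=\{x=(x_i)_{i\in I}\in K^I:\ \|x_i-x_j\|\ge\delta
\text{ whenever }i\ne j\},
\]
which we assume nonempty. The points $x_i$ are the \emph{centroids}.
\end{definition}

\begin{definition}
For $(x,\omega)\in D\times K$, let $c(x,\omega)$ be the lexicographically
first index $i$ that minimizes $\|x_i-\omega\|$. The \emph{Voronoi cells} are
the Borel sets $C_i(x):=\{\omega\in K: c(x,\omega)=i\}$.
\end{definition}

\begin{definition}
The cost of assigning $\omega$ to the unit $i$, and the \emph{loss}, are
\[
h_i(x,\omega):=\frac12\sum_{j\in I}\Lambda(i-j)\|x_j-\omega\|^2,
\qquad g(x,\omega):=h_{c(x,\omega)}(x,\omega).
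\]
The \emph{extended variance} of a Borel probability measure $Q$ on $K$ is
\[
V_Q(x):=\int g(x,\omega)\,dQ(\omega)
=\frac12\sum_{i,j\in I}\Lambda(i-j)\int_{C_i(x)}\|x_j-\omega\|^2\,dQ(\omega).
\]
We write $V:=V_P$ and $V_n:=V_{P_n}$.
\end{definition}

We prove that, almost surely, the near-minimizers of $V_n$ on $D$ approach
the set of minimizers of $V$ on $D$ (Theorem~\ref{thm}). The difficulty is
that $g$ can jump when $\omega$ changes cell. The proof in \cite{R05,R06}
follows Pollard's scheme \cite{Pollard}. It bounds the volume swept by the
cell boundaries when one centroid moves, by a technique of Fort and Pagès
\cite{FP}, moves the centroids one at a time, and then applies a criterion of
Gaenssler and Stute \cite{GS}. The volume estimate could also be avoided by
appealing to general results on almost everywhere continuous criteria: the
method of Wald \cite{Wald} and Tauchen \cite{Tauchen}, or the mapping theorem
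for weak convergence \cite{Billingsley}. Here a single explicit formula,
\eqref{bounds} below, does this work. No volume estimate, envelope over a
neighborhood of parameters, covering argument or theorem on weak convergence
is required. Besides compactness, we use only the scalar strong law of large
numbers, dominated convergence and Weierstrass's approximation theorem.

The ingredients have precedents. The upper function in \eqref{bounds} has the
form of the ramp loss of structured prediction (see McAllester and Keshet
\cite{MK}). Both functions are difference quotients of an optimal value, as
are the surrogate losses of Gupta and Huang \cite{GH}. For $k=0$ the lower
function is the integrand of Heskes's energy \cite{Heskes}. Squeezing between
continuous functions is a classical device in weak convergence, and the
consistency of $K$-means was derived from the convergence of the empirical
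measures by Cuesta and Matrán \cite{CM} and by Jaffe \cite{Jaffe}. Our
contribution is to combine these ideas into a direct proof for the extended
variance.

\section{Uniform law of large numbers}

Put $M:=d|I|/2$, so that $0\le h_i\le M$. Instead of forcing an observation
to go to its nearest centroid, we allow any unit $i$, at a price proportional
to
\[
r_i(x,\omega):=\|x_i-\omega\|^2-\min_{j\in I}\|x_j-\omega\|^2\ \ge 0 .
\]
For $k\in\mathbb N$, define on $D\times K$
\begin{equation}\label{bounds}
\ell_k:=\min_{i\in I}\,(h_i+k\,r_i),\qquad
u_k:=\max_{i\in I}\,(h_i-k\,r_i).
\end{equation}
These functions are continuous, since the $h_i$ and $r_i$ are continuous and
$I$ is finite.

\begin{lemma}\label{lem}
We have $0\le\ell_k\le g\le u_k\le M$. Under {\rm(H)}, for each $x\in D$,
both $\int\ell_k(x,\omega)\,dP(\omega)$ and $\int u_k(x,\omega)\,dP(\omega)$
tend to $V(x)$ as $k\to\infty$.
\end{lemma}

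\begin{proof}
Write $c=c(x,\omega)$. Since $r_c=0$, the term $i=c$ equals $g$ in both
expressions in \eqref{bounds}, which gives $\ell_k\le g\le u_k$. The outer
bounds follow from $0\le h_i\le M$ and $r_i\ge0$.

Fix $x$. Its centroids are distinct, so the points equidistant from two of
them lie on finitely many hyperplanes. By (H), for $P$-almost every $\omega$
we thus have $r_i>0$ for all $i\ne c$. As soon as $kr_i\ge M$ for all these
$i$, both extrema in \eqref{bounds} are attained at $c$, and $\ell_k=g=u_k$
at $(x,\omega)$. Dominated convergence finishes the proof.
\end{proof}

The next statement is deterministic. The \emph{moments} of a measure on $K$
are the integrals of the monomials in the $d$ coordinates.

\begin{proposition}\label{prop}
Assume {\rm(H)}. Let $Q_n$ be Borel probability measures on $K$ whose moments
each converge to the corresponding moment of $P$. If $x^n\to x$ in $D$, then
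$V_{Q_n}(x^n)\to V(x)$.
\end{proposition}

\begin{proof}
For every continuous function $f$ on $D\times K$,
\[
\int f(x^n,\omega)\,dQ_n(\omega)\longrightarrow\int f(x,\omega)\,dP(\omega).
\]
Indeed, this holds by hypothesis for monomials in $(x,\omega)$, hence for
polynomials, and hence for their uniform limits. By Weierstrass's theorem,
every continuous function on the compact set $D\times K$ is such a limit.
Taking $f=\ell_k$ and $f=u_k$, and using $\ell_k\le g\le u_k$, we obtain
\[
\int\ell_k(x,\omega)\,dP(\omega)\le\liminf_{n\to\infty}V_{Q_n}(x^n)
\le\limsup_{n\to\infty}V_{Q_n}(x^n)\le\int u_k(x,\omega)\,dP(\omega).
\]
Let $k\to\infty$ and apply Lemma~\ref{lem}.
\end{proof}

Taking $Q_n=P$ shows that $V$ is continuous on $D$. Next, let $E$ be the
event that every moment of $P_n$ converges to that of $P$. There are
countably many monomials, so $E$ has probability one by the strong law of
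large numbers. On $E$, Proposition~\ref{prop} applies to every subsequence of
$(P_n)$:
\begin{equation}\label{cc}
V_{n_m}(x^m)\to V(x)\quad\text{whenever }n_1<n_2<\cdots
\text{ and }x^m\to x\text{ in }D.
\end{equation}
This is all that consistency requires. It also contains the uniform law of
\cite{R05}.

\begin{corollary}
Under {\rm(H)}, $\sup_{x\in D}|V_n(x)-V(x)|\to0$ almost surely.
\end{corollary}

\begin{proof}
If this failed at an outcome in $E$, there would be $\varepsilon>0$, indices
$n_1<n_2<\cdots$ and points $x^m\in D$ with
$|V_{n_m}(x^m)-V(x^m)|\ge\varepsilon$. By compactness we may assume that
$x^m\to x\in D$. Both terms then tend to $V(x)$, a contradiction.
\end{proof}

\section{Consistency}

Let $\beta(n)>0$ satisfy $\beta(n)\to\infty$, and set
\[
\bar\chi_n^\beta:=\Big\{x\in D:\ V_n(x)<\inf_D V_n+\frac1{\beta(n)}\Big\},
\qquad
\bar\chi:=\Big\{x\in D:\ V(x)=\min_D V\Big\}.
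\]
The first set is nonempty by the definition of an infimum, and the second
because $V$ is continuous on the compact set $D$.

\begin{theorem}\label{thm}
Let the observations be i.i.d.\ in $[0,1]^d$ with a law satisfying {\rm(H)},
and let $\delta>0$ be such that $D=D_I^\delta$ is nonempty. Almost surely,
every neighborhood $\mathcal N$ of $\bar\chi$ in $D$ contains
$\bar\chi_n^\beta$ for all sufficiently large $n$. In particular,
\[
\sup_{x\in\bar\chi_n^\beta}\operatorname{dist}(x,\bar\chi)\longrightarrow0
\quad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
Fix an outcome in $E$, and suppose that the inclusion fails infinitely often
for some $\mathcal N$. Choose $n_1<n_2<\cdots$ and
$x^m\in\bar\chi_{n_m}^\beta\setminus\mathcal N$. By compactness we may assume
that $x^m\to x\in D$. For any $y\in D$, applying \eqref{cc} to $(x^m)$ and to
the constant sequence $y$ gives
\[
V(x)=\lim_{m\to\infty}V_{n_m}(x^m)
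\le\lim_{m\to\infty}\Big(V_{n_m}(y)+\frac1{\beta(n_m)}\Big)=V(y).
\]
Hence $x\in\bar\chi$, so $x^m\in\mathcal N$ for large $m$, a contradiction.
For the last assertion, take
$\mathcal N=\{x\in D:\operatorname{dist}(x,\bar\chi)<\varepsilon\}$ with
$\varepsilon>0$ arbitrary.
\end{proof}

\end{document}
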